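# Unbiased Dependence Estimation via Row Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2007) showed that a quadratic-time matrix formula estimates the Hilbert-Schmidt Independence Criterion (HSIC) without bias. We prove their theorem by a chain of three equalities. The idea is to add two row sums of the label kernel matrix and subtract a third. A single cancellation then turns the estimator into an average of terms that each have mean HSIC. The same identity gives their concentration bound with a smaller constant.

## 1 Introduction

Suppose we observe $m$ pairs $(x_i,y_i)$ and wish to know how strongly the labels $y$ depend on the data $x$. HSIC (Gretton et al., 2005) measures this by three expectations, which involve two, three and four independent observations. Song et al. (2007) base their feature selection method on an estimator that needs only $O(m^2)$ operations. Their Theorem 1, which is our subject, states that this estimator is exactly unbiased.

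**Existing Proofs.** The standard argument estimates the three expectations separately. It converts each estimate into matrix form by counting the ways in which indices can coincide, and then merges the resulting rational coefficients (Song et al., 2007; Zhang, 2026, Theorem 3.2). A second route passes through orthogonal projections and the Hoeffding decomposition (Zhang, 2026).

**Row Sums.** We keep the estimator in one piece and read the factors $m-2$ and $m-3$ in its denominator as the numbers of choices for a third and a fourth index. This works because, in a triangle with weighted edges, the weighted degrees of two vertices, less that of the third, equal twice the weight of the edge joining the first two.

Section 2 gives the definitions, Section 3 the results, and Section 4 the relation to earlier work. The appendix contains the whole proof of unbiasedness, which uses no outside result.

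## 2 The Dependence Measure

Let $k$ and $l$ be symmetric measurable kernels on domains $\mathcal X$ and $\mathcal Y$. Let $Z=\{(x_1,y_1),\dots,(x_m,y_m)\}$ consist of independent draws from $\Pr_{xy}$. We take $m\ge4$ throughout, since the estimator is undefined otherwise.

**Population HSIC.** The quantity to be estimated is

$$
\mathrm{HSIC}(\Pr\nolimits_{xy})=\mathbb E[k(x_1,x_2)l(y_1,y_2)]-2\,\mathbb E[k(x_1,x_2)l(y_1,y_3)]+\mathbb E[k(x_1,x_2)l(y_3,y_4)].
\tag{1}
$$

We assume only that these three products are integrable.

For reproducing kernels with feature maps $\phi$ and $\psi$, (1) is the squared Hilbert-Schmidt norm of the cross-covariance operator $\mathbb E[\phi(x)\otimes\psi(y)]-\mathbb E\phi(x)\otimes\mathbb E\psi(y)$ (Gretton et al., 2005). This follows by expanding the square with $\langle a\otimes b,a'\otimes b'\rangle=\langle a,a'\rangle\langle b,b'\rangle$. When the expectations defining the operator exist as Bochner integrals, our integrability assumption holds by Cauchy–Schwarz and independence.

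**Empirical HSIC.** Put $\mathbf K_{ij}=k(x_i,x_j)$ and $\mathbf L_{ij}=l(y_i,y_j)$ for $i\ne j$, and $\mathbf K_{ii}=\mathbf L_{ii}=0$. The estimator of Song et al. (2007) is

$$
\mathrm{HSIC}(Z)=\frac1{m(m-3)}\left[\operatorname{tr}\mathbf{KL}-\frac{2\,\mathbf 1^\top\mathbf{KL1}}{m-2}+\frac{\mathbf 1^\top\mathbf{K1}\;\mathbf 1^\top\mathbf{L1}}{(m-1)(m-2)}\right].
\tag{2}
$$

We write $\mathbf i_n^m$ for the set of ordered $n$-tuples of distinct indices in $\{1,\dots,m\}$, and $(m)_n=m!/(m-n)!$ for their number.

## 3 Properties of the Estimator

We begin with the main theorem, whose proof is in the appendix.

**Theorem 1 (Unbiasedness; Song et al., 2007).** *For every $m\ge4$ and every $\Pr_{xy}$ for which the products in (1) are integrable,*

$$
\mathbb E_Z[\mathrm{HSIC}(Z)]=\mathrm{HSIC}(\Pr\nolimits_{xy}).
$$

**An Average over Quadruples.** The proof establishes the identity

$$
\mathrm{HSIC}(Z)=\frac1{(m)_4}\sum_{(i,j,p,q)\in\mathbf i_4^m}\mathbf K_{ij}\,(\mathbf L_{ij}-\mathbf L_{iq}-\mathbf L_{jq}+\mathbf L_{pq}),
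\tag{3}
$$

valid for any two symmetric matrices with zero diagonal. It therefore also shows that (2) is a U-statistic of order four. Neither boundedness nor positive definiteness is needed.

**Concentration.** Identity (3) limits the influence of any one observation. This gives Theorem 2 of Song et al. (2007), with $4\sqrt2$ in place of their constant $8$.

**Theorem 2 (Concentration).** *Let $k$ and $l$ take values in $[0,1]$ almost everywhere, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$
|\mathrm{HSIC}(Z)-\mathrm{HSIC}(\Pr\nolimits_{xy})|\le4\sqrt2\,\sqrt{\log(2/\delta)/m}.
$$

*Proof.* Truncating the kernels to $[0,1]$ preserves their symmetry, the value of (1), and almost surely the value of (2). We may thus assume that the bounds hold everywhere.

Replace one observation, and consider a summand of (3) that contains its index.

- If the index is $p$, the summand changes by at most $1$. If it is $q$, the change is at most $3$.
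- If the index is $i$, then $c=\mathbf L_{pq}-\mathbf L_{jq}$ is unchanged, and the bracket stays in $[c-1,c+1]$. This interval contains $0$, so it also contains $\mathbf K_{ij}$ times the bracket. The change is at most $2$, and likewise for $j$.

A given index occupies each of the four positions in a fraction $1/m$ of the tuples. Hence $\mathrm{HSIC}(Z)$ changes by at most $8/m$.

McDiarmid's (1989) inequality states that if a function $f$ of $m$ independent variables changes by at most $b$ when any one variable is replaced, then $\Pr(|f-\mathbb Ef|\ge t)\le2\exp(-2t^2/(mb^2))$ for all $t>0$. Take $b=8/m$ and $t^2=32\log(2/\delta)/m$, and apply Theorem 1. ∎

## 4 Connections to Other Proofs

**Overlap Counting.** The shortest earlier proof we know is that of Song et al. (2007). Zhang (2026, Theorem 3.2) runs the same calculation in the opposite direction. It requires the expansions

$$
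\begin{aligned}
\sum_{\mathbf i_3^m}\mathbf K_{ij}\mathbf L_{iq}&=\mathbf 1^\top\mathbf{KL1}-\operatorname{tr}\mathbf{KL},\\
\sum_{\mathbf i_4^m}\mathbf K_{ij}\mathbf L_{pq}&=\mathbf 1^\top\mathbf{K1}\,\mathbf 1^\top\mathbf{L1}-4\,\mathbf 1^\top\mathbf{KL1}+2\operatorname{tr}\mathbf{KL}.
\end{aligned}
$$

The second comes from sorting two ordered pairs into their seven overlap patterns. Three differently normalised averages must then be combined, using

$$
\frac1{(m)_2}+\frac2{(m)_3}+\frac2{(m)_4}=\frac1{m(m-3)},\qquad
\frac2{(m)_3}+\frac4{(m)_4}=\frac2{m(m-2)(m-3)}.
$$

Our proof uses none of these four identities. The classification of overlaps is replaced by one cancellation among three indices. The arithmetic in $m$ is reduced to $(m-2)+1=m-1$ and $(m-1)-2=m-3$.

**U-Centring.** In the setting of distance covariance, Székely and Rizzo (2014) write the estimator as an inner product of U-centred matrices and prove that it is unbiased. Huo and Székely (2016) show that it is a U-statistic by verifying a jackknife recursion. Zhang (2026) identifies U-centring as a least-squares projection of rank $m(m-3)/2$. For square-integrable kernels, that paper also expresses the conditional means and covariances of the centred entries through the Hoeffding decomposition. This theory yields much more than unbiasedness, but our proof does not need it.

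**Sums over Quadruples.** Representations equivalent to (3) are known. Song et al. (2007) state one with the cross term $-2\mathbf L_{iq}$, and Shi et al. (2022, appendix) list one with $-\mathbf L_{ip}-\mathbf L_{jq}$. We use $-\mathbf L_{iq}-\mathbf L_{jq}$, because with this choice the cancellation already occurs in the sum over $q$ alone.

The version of (3) for a single pair $(i,j)$ is also known in phylogenetics. There it relates the neighbour-joining criterion to a sum of quartet weights (Gascuel, 1994; see Mihaescu et al., 2009, proof of Theorem 7). The triangle cancellation itself is the familiar three-point formula for branch lengths. Our contribution is the derivation that introduces one index at a time, and the resulting proof of Theorem 1.

## 5 Conclusion

The unbiasedness of the HSIC estimator follows from one cancellation among three row sums. The argument needs only symmetry of the kernels and integrability of the terms defining HSIC, and it produces the U-statistic representation along the way.

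## Appendix

**Proof [Theorem 1].** Let $r_i=\sum_q\mathbf L_{iq}$. For distinct $i,j,p$, the columns $i,j,p$ contribute

$$
(\mathbf L_{ij}+\mathbf L_{ip})+(\mathbf L_{ji}+\mathbf L_{jp})-(\mathbf L_{pi}+\mathbf L_{pj})=2\mathbf L_{ij}
\tag{4}
$$

to $r_i+r_j-r_p$. Clearing denominators in (2), we obtain

$$
\begin{aligned}
(m)_4\,\mathrm{HSIC}(Z)
&=\sum_{(i,j)\in\mathbf i_2^m}\mathbf K_{ij}\Big[(m-1)(m-2)\mathbf L_{ij}-(m-1)(r_i+r_j)+\sum_{p=1}^m r_p\Big]\\
&=\sum_{(i,j,p)\in\mathbf i_3^m}\mathbf K_{ij}\big[(m-1)\mathbf L_{ij}-r_i-r_j+r_p\big]\\
&=\sum_{(i,j,p,q)\in\mathbf i_4^m}\mathbf K_{ij}\big[\mathbf L_{ij}-\mathbf L_{iq}-\mathbf L_{jq}+\mathbf L_{pq}\big].
\end{aligned}
$$

The first line writes out the matrix products, using the symmetry of $\mathbf K$ and $\mathbf L$. For the second, the terms $p=i,j$ cancel one copy of $r_i+r_j$, and what remains is shared among the other $m-2$ values of $p$. For the third, the columns $i,j,p$ cancel two copies of $\mathbf L_{ij}$ by (4), leaving one copy for each of the other $m-3$ columns $q$.

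In the last line the four indices are distinct and $\mathbf K_{ij}=\mathbf K_{ji}$. Each of its $(m)_4$ summands therefore has expectation (1). ∎
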